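# Smart Meter Privacy via Nested Trapdoor Channels: Worst-Case Leakage for Known Load Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case information leakage of a smart meter with a finite battery is determined, up to a constant factor and one bit, when the distribution of the consumption at each time step is known and the dependence across time is arbitrary. For a battery of capacity $\beta$, a non-causal randomized policy leaks at most the sum of the cumulative paired entropies of the marginals divided by $\beta+1$. This improves the average energy guarantee of Arrieta and Esnaola by a factor that can be arbitrarily large. Conversely, for every sequence of marginals with peak consumption $\alpha$, a process is constructed that makes every policy leak at least the same sum divided by $2(\beta+\alpha)$, less one bit. A truncated form of the expression is accurate within a factor of 16 and one bit for every battery size.

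## I. Introduction

The readings of a smart meter can disclose which appliances a household runs and when [1]. A rechargeable battery limits this disclosure, since it lets the energy drawn from the utility provider (UP) differ from the energy consumed [2]. The remaining disclosure is commonly measured by the mutual information between the two sequences [3]. For causal policies, Li, Khisti and Mahajan [4] give a single-letter formula for the least leakage under i.i.d. consumption and a dynamic program for Markov consumption. The area is surveyed in [5].

Such results need a model of the dependence across time. Arrieta and Esnaola [6] avoid one by adapting the jamming strategy of Ahlswede and Kaspi for the trapdoor channel [7]. Let $\alpha$ be the peak consumption, $\beta$ the battery capacity and $\lambda=(\beta+1)/\alpha\ge1$. Over long horizons their block policy leaks at most $1/\lfloor\lambda\rfloor$ bits per step, and at most $H_2(\mu/\alpha)/\lfloor\lambda\rfloor$ when the average consumption is $\mu$. For integer $\lambda$, both values are attained by loads that take only the values $0$ and $\alpha$. Arrieta, Esnaola and Effros [8] state the first bound with $\lambda$ in place of $\lfloor\lambda\rfloor$ and add energy prices; see also [9].

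These extremal examples leave open how much better the guarantee can be for a load that has intermediate levels or follows a daily profile. We answer this question for every sequence of marginal distributions $P_1,\dots,P_n$. The relevant quantity is

$$\Phi(P)=\sum_{c=1}^{\alpha}H_2\big(P[X\ge c]\big),$$

which is known in statistics as the cumulative paired Shannon entropy [10]. Let $L^*_\beta$ be the least leakage rate that one policy guarantees for all processes with these marginals. Theorems 1 and 2 show that

$$\frac{1}{2(\beta+\alpha)}\sum_{i=1}^n\Phi(P_i)-1\;\le\; nL^*_\beta\;\le\;\frac{1}{\beta+1}\sum_{i=1}^n\Phi(P_i).\tag{1}$$

For $\beta\gg\alpha$, the two sides differ essentially by a factor of two and one bit. The factor two disappears for two-level loads with a fixed duty cycle. It also tends to one as the probability of leaving a known base load tends to zero uniformly in time. Theorems 3 and 4 give bounds within a factor of 16 and one bit with no relation assumed between $\alpha$ and $\beta$. As in [6], [8], policies may use future consumption. The lower bounds therefore hold for causal policies too, whereas the upper bounds are claimed only in the non-causal model.

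The main difficulty lies in the upper bound. A load is a stack of binary layers, and (1) charges each layer as though it had the whole battery to itself. We achieve this by nesting block policies, so that the output of one stage defines the blocks of the next. A single stage is essentially the construction of [6], [7], which is also a form of the Kolmogorov–Tikhomirov covering of Lipschitz functions [11]. To our knowledge the nesting and the bounds in (1) are new.

Vectors are written in bold, and $X^n=(X_1,\dots,X_n)$. We write $\log$ for the binary logarithm, $H_2$ for the binary entropy in bits, and $u^+=\max(u,0)$. Throughout, $w=\beta+1$.

## II. Battery System Model

At step $i\in\{1,\dots,n\}$ the user consumes $X_i\in\mathcal X=\{0,\dots,\alpha\}$ and requests $Y_i\in\mathcal Y=\{0,\dots,\gamma\}$ from the UP, where $\gamma\ge\alpha\ge1$. The battery starts in a fixed state $s_0\in\mathcal S=\{0,\dots,\beta\}$. Neither outages nor waste are permitted.

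**Definition 1.** The set of *stable requests* for $\mathbf x\in\mathcal X^n$ from the state $s\in\mathcal S$ is

$$\mathcal Y^n_\beta(s,\mathbf x)=\Big\{\mathbf y\in\mathcal Y^n:\ s+\sum_{j\le i}(y_j-x_j)\in\mathcal S\ \text{ for all } i\le n\Big\}.$$

A *stable policy* is a conditional distribution $W(\mathbf y|\mathbf x)$ supported on $\mathcal Y^n_\beta(s_0,\mathbf x)$.

This is the class used in [8]. It contains the deterministic policies of [6], to which we return in Corollary 1.

**Definition 2.** For a process $X^n$, let $R(X^n)=\min_W I(X^n;Y^n)$, where $W$ ranges over stable policies. For marginals $\mathbf P=(P_1,\dots,P_n)$, the *worst-case leakage rate* is

$$L^*_\beta(\mathbf P)=\min_W\ \max_{X^n:\,X_i\sim P_i}\ \frac1n I(X^n;Y^n).$$

Both optimizations are over compact convex sets. Mutual information is continuous, convex in $W$ and concave in the law of $X^n$. The minimax theorem [12] therefore allows the two to be exchanged:

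$$nL^*_\beta(\mathbf P)=\max_{X^n:\,X_i\sim P_i}R(X^n).\tag{2}$$

The next lemma lets us randomize the initial state and lengthen the horizon.

**Lemma 1.**

(a) If $(S,\tilde Y^n)$ is jointly distributed with $X^n$, $S\in\mathcal S$, and $\tilde Y^n\in\mathcal Y^n_\beta(S,X^n)$ almost surely, then $R(X^n)\le I(X^n;S,\tilde Y^n)$.

(b) If $X$ is the concatenation of independent processes $X^{(1)},\dots,X^{(m)}$, then $R(X)\ge\sum_jR(X^{(j)})$.

*Proof.* (a) Put $a_i=\sum_{j\le i}X_j$ and $\sigma_i=S+\sum_{j\le i}\tilde Y_j$, so that $\sigma_i\in[a_i,a_i+\beta]$. Define

$$\sigma_i'=\min\{\max\{\sigma_i,s_0\},\,s_0+\gamma i\},\qquad 0\le i\le n.$$

Then $\sigma'_0=s_0$. The increments of $\sigma'$ lie in $\mathcal Y$, because this property is preserved by maxima and minima of sequences.

The number $\sigma'_i$ is the projection of $\sigma_i$ onto an interval containing $s_0+a_i$. It therefore lies between $\sigma_i$ and $s_0+a_i$, and hence in $[a_i,a_i+\beta]$. Thus the increments of $\sigma'$ form a stable request from $s_0$. They are a function of $(S,\tilde Y^n)$, and the data processing inequality gives the claim.

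(b) Take any stable policy for $X$, with output $Y$. Let $Y^{(j)}$ be the requests in segment $j$, and let $S_j$ be the state at its start. Both are functions of $Y$ and the earlier segments $X^{(<j)}$. By the chain rule and independence,

$$I(X;Y)=\sum_jI(X^{(j)};Y,X^{(<j)})\ge\sum_jI(X^{(j)};S_j,Y^{(j)}).$$

Part (a) completes the proof. ∎

### A. Decomposition into trapdoor channels

For $\alpha=\gamma=1$ the system is a trapdoor channel [6]. A general load is a sum of binary loads, since $X_i=\sum_{c=1}^\alpha\mathbf 1\{X_i\ge c\}$. We call the term with index $c$ *layer* $c$ and write

$$q_{i,c}=P_i[X\ge c].$$

Then $\Phi(P_i)=\sum_cH_2(q_{i,c})$ is the sum of the entropies of the layers. In particular, $\Phi$ is concave.

One could give each layer its own trapdoor channel, of capacity $\beta_c$, with $\sum_c\beta_c=\beta$. For time-invariant marginals $q_{i,c}=q_c$, the result of [6] then gives the guarantee $\sum_cH_2(q_c)/(\beta_c+1)$. By the Cauchy–Schwarz inequality, this is at least $\big(\sum_c\sqrt{H_2(q_c)}\big)^2/(\beta+\alpha)$. For large batteries it can exceed the upper bound in (1) by a factor close to $\alpha$. The policy below avoids this loss by letting all layers share the battery.

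## III. Privacy With Known Consumption Marginals

This section proves (1). We first construct the policy and bound its leakage. We then construct processes with the prescribed marginals against which no policy does much better.

### A. Upper bound on the leakage rate

Let $p_1>\dots>p_K$ be the distinct values of $q_{i,c}$ that lie in $(0,1)$, and set $p_0=1$. If $K=0$, the consumption is deterministic and nothing leaks, so assume $K\ge1$. For $0\le k\le K$, put

$$e_{k,i}=\#\{c\in\{1,\dots,\alpha\}:\ q_{i,c}\ge p_k\}.$$

Then $e_{0,i}\le X_i\le e_{K,i}$ almost surely. For $k\ge1$, we have $q_{i,c}=p_k$ exactly when $e_{k-1,i}<c\le e_{k,i}$.

We work on the real interval $[0,n]$. Let $g_k$ be the continuous function with $g_k(0)=0$ and slope $e_{k,i}/w$ on $(i-1,i)$. For $k\ge1$, the difference $g_k-g_{k-1}$ is nondecreasing and ends at a value $m_k>0$. These values satisfy

$$\sum_{k=1}^Km_kH_2(p_k)=\frac1w\sum_{i=1}^n\Phi(P_i).\tag{3}$$

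For now assume that every $m_k$ is an integer. This assumption is removed in the proof of Theorem 1.

Let the dither $D$ be uniform on $\mathcal S$ and independent of $X^n$. Let $f$ be the continuous function with $f(0)=D/w$ and slope $X_i/w$ on $(i-1,i)$. Finally, put

$$z_k=\frac{p_k(1-p_{k-1})}{p_{k-1}(1-p_k)},$$

so that $z_1=0$ and $0<z_k<1$ for $k\ge2$.

**Definition 3.** The *nested block policy* starts from $b_K=g_K$ and $N_{K+1}=0$, and runs stages $k=K,\dots,1$. Stage $k$ receives a continuous function $b_k$ such that $b_k-g_k$ is nondecreasing from $0$ to the integer $N_{k+1}$. It proceeds as follows.

1. The function $b_k-g_{k-1}$ is nondecreasing from $0$ to $M_k=m_k+N_{k+1}$. Cut $[0,n]$ at the first times at which it equals $1,\dots,M_k-1$. The resulting $M_k$ closed intervals are the *blocks*.
2. A block is *forced* if $\lfloor f-g_{k-1}\rfloor$ fails to be nonincreasing on it. Keep every forced block. Keep each other block independently with probability $z_k$, and otherwise drop it. Let $F_k$ and $N_k$ be the numbers of forced and kept blocks.
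3. Let $b_{k-1}$ start at $0$, follow the increments of $b_k$ on kept blocks, and follow those of $g_{k-1}$ on dropped blocks. Then $b_{k-1}-g_{k-1}$ is nondecreasing from $0$ to $N_k$.

The requests are $\tilde Y_i=\lceil wb_0(i)\rceil-\lceil wb_0(i-1)\rceil$.

If all the $P_i$ equal one distribution on $\{0,\alpha\}$, there is a single stage with blocks of length $\lambda$. For integer $\lambda$ this is the block policy of [6].

**Lemma 2.** Almost surely, $0\le f-b_0<1$ on $[0,n]$, and $\tilde Y^n\in\mathcal Y^n_\beta(\beta-D,X^n)$.

*Proof.* We show by downward induction that $\lfloor f-b_k\rfloor$ is nonincreasing. For $k=K$ this follows from $X_i\le e_{K,i}$.

At the endpoints of the blocks of stage $k$, both $b_k-g_{k-1}$ and $b_{k-1}-g_{k-1}$ are integers. On a kept block, $b_{k-1}$ thus differs from $b_k$ by a constant integer, and the induction hypothesis applies. On a dropped block, it differs from $g_{k-1}$ by a constant integer, and the block is not forced. Hence $\lfloor f-b_{k-1}\rfloor$ is nonincreasing on each closed block, and therefore on $[0,n]$.

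In stage 1 only forced blocks are kept. Since $X_i\ge e_{0,i}$, the function $\lfloor f-g_0\rfloor$ is nondecreasing. It starts at $0$ and gains at least one on each forced block, so

$$\lfloor f(n)-b_0(n)\rfloor=\lfloor f(n)-g_0(n)\rfloor-F_1\ge0.\tag{4}$$

The nonincreasing function $\lfloor f-b_0\rfloor$ starts at $0$, so by (4) it vanishes identically.

With $a_i=\sum_{j\le i}X_j$, it follows that $wb_0(i)\le D+a_i<wb_0(i)+w$. As $D+a_i$ is an integer,

$$0\le D+a_i-\lceil wb_0(i)\rceil\le\beta.$$

The state $\beta-D+\lceil wb_0(i)\rceil-a_i$ therefore lies in $\mathcal S$. The slopes of $wb_0$ lie in $[0,\alpha]$, so $\tilde Y_i\in\{0,\dots,\alpha\}$. ∎

**Theorem 1.** For every $n$, $\alpha$, $\beta$, $s_0$ and all marginals $\mathbf P$,

$$L^*_\beta(\mathbf P)\le\frac{1}{n(\beta+1)}\sum_{i=1}^n\Phi(P_i).$$

*Proof.* Let $X^n$ have marginals $\mathbf P$, and suppose first that the $m_k$ are integers. Let $O$ list the indices of the kept blocks in all stages. The list $O$ alone determines all the blocks and all the functions $b_k$, and hence determines $\tilde Y^n$.

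Let $Q$ be the law of the list obtained when, for $k=K,\dots,1$, every block of stage $k$ is instead kept independently with probability $r_k=p_k/p_{k-1}$. This law does not involve $X^n$ or $D$. By Lemmas 1(a) and 2 and the nonnegativity of divergence,

$$R(X^n)\le I(X^n;O\,|\,D)\le\mathbb E\log\frac{\mathbb P(O\,|\,X^n,D)}{Q(O)}.\tag{5}$$

*The likelihood ratio.* Set $\theta_0=0$ and $\theta_k=\log\frac{1-p_k}{p_k}$ for $k\ge1$. For $k\ge2$,

$$\frac{z_k}{r_k}=\frac{1-p_{k-1}}{1-p_k},\qquad\frac{1-z_k}{1-r_k}=\frac1{1-p_k},\qquad-\log z_k=\theta_k-\theta_{k-1}>0.$$

Stage $k\ge2$ thus contributes

$$\log\frac{z_k^{N_k-F_k}(1-z_k)^{M_k-N_k}}{r_k^{N_k}(1-r_k)^{M_k-N_k}}=(\theta_k-\theta_{k-1})F_k+N_k\log(1-p_{k-1})-M_k\log(1-p_k).$$

Stage 1 is deterministic, with $N_1=F_1$, and contributes $\theta_1F_1-M_1\log(1-p_1)$. Because $M_k=m_k+N_{k+1}$, all the terms in $N_2,\dots,N_K$ cancel, leaving

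$$\log\frac{\mathbb P(O\,|\,X^n,D)}{Q(O)}=\sum_{k=1}^K\Big[(\theta_k-\theta_{k-1})F_k-m_k\log(1-p_k)\Big].\tag{6}$$

*The number of forced blocks.* Let $U_k$ be the total upward variation of $\lfloor f-g_{k-1}\rfloor$ on $[0,n]$. Each forced block contributes at least one to it, so $F_k\le U_k$. Moreover $F_1=U_1$, because the left side of (4) is zero. This equality is needed since $\theta_1$ may be negative.

The function $f-g_{k-1}$ is linear on each $[i-1,i]$, and it increases there exactly when $X_i>e_{k-1,i}$. Also, $\mathbb E\lfloor(D+j)/w\rfloor=j/w$ for every integer $j$. Averaging first over $D$ and then over $X^n$ gives

$$\mathbb E\,U_k=\frac1w\sum_i\mathbb E(X_i-e_{k-1,i})^+=\frac1w\sum_i\sum_{c>e_{k-1,i}}q_{i,c}=\sum_{j=k}^Kp_jm_j.$$

Substituting in (5) and (6), and using $\sum_{k\le j}(\theta_k-\theta_{k-1})=\theta_j$, we obtain

$$R(X^n)\le\sum_{j=1}^Km_j\big[p_j\theta_j-\log(1-p_j)\big]=\sum_{j=1}^Km_jH_2(p_j).$$

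By (3), the right side equals $w^{-1}\sum_i\Phi(P_i)$.

*General marginals.* Concatenate $w$ independent copies of $X^n$. This leaves the $p_k$ unchanged and replaces each $m_k$ by the integer $wm_k$. Lemma 1(b) and the case just proved give $wR(X^n)\le\sum_i\Phi(P_i)$. The theorem follows from (2). ∎

For time-invariant marginals and long horizons, neither randomization nor knowledge of the marginals is needed. This follows from the greedy covering argument of [13]. Write $\bar P=\frac1n\sum_iP_i$.

**Corollary 1.** There is a deterministic stable policy, depending only on $n,\alpha,\beta,s_0$, under which every process $X^n$ satisfies

$$\frac1nI(X^n;Y^n)\le\frac{\Phi(\bar P)}{\beta+1}+\frac{2\alpha\log(n+1)}{n}.$$

*Proof.* Let $\mathcal T$ be the set of sequences with a given empirical distribution $P$, and put $\zeta=n\Phi(P)/w$. If $X^n$ is uniform on a nonempty set $\mathcal F\subseteq\mathcal T$, its marginals average to $P$. Theorem 1 and concavity then give a policy with $H(X^n|Y^n)\ge\log|\mathcal F|-\zeta$. Hence some request sequence is stable for at least $2^{-\zeta}|\mathcal F|$ members of $\mathcal F$.

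Apply this repeatedly to the part of $\mathcal T$ that is not yet covered. The number of request sequences needed to cover $\mathcal T$ is at most

$$1+2^\zeta\ln|\mathcal T|\le2^\zeta(1+n\alpha)\le2^\zeta(n+1)^\alpha.$$

Map each $\mathbf x$ to a stable request in the cover of its class. The empirical distribution $\hat P$ of an arbitrary process takes at most $(n+1)^\alpha$ values, so

$$H(Y^n)\le2\alpha\log(n+1)+\frac nw\,\mathbb E\,\Phi(\hat P).$$

Concavity gives $\mathbb E\,\Phi(\hat P)\le\Phi(\bar P)$. ∎

If $\mu$ is the mean of $\bar P$, Jensen's inequality gives

$$\frac1{nw}\sum_i\Phi(P_i)\le\frac{\Phi(\bar P)}{w}\le\frac{H_2(\mu/\alpha)}{\lambda}.$$

Theorem 1 thus implies the average energy guarantee of [6] quoted in Section I. The last inequality is strict unless the load takes only the values $0$ and $\alpha$. Either inequality can lose an arbitrarily large factor:

- If $q_{i,c}=2^{-c}$ for $1\le c\le\alpha$, then $\Phi(P_i)<4$ for every $\alpha$, while $\alpha H_2(\mu/\alpha)$ grows like $\log\alpha$.
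- Let $\alpha=1$, with $q_{i,1}=\epsilon$ at half of the steps and $1-\epsilon$ at the others, in any order. The average consumption gives the guarantee $1/w$, while Theorem 1 gives $H_2(\epsilon)/w$.

### B. Tightness of the bound

The extremal processes of [6] switch between $0$ and $\alpha$ in blocks that are too long for the battery to hide. To match arbitrary marginals, we switch between two randomly chosen quantiles of the load.

**Definition 4.** A *pairing* is a random triple $J=(V_1,V_0,\rho)$ in $[0,1]^3$, with $V_1\le V_0$, such that $V_Z$ is uniform on $[0,1]$ when $Z$ is Bernoulli$(\rho)$ given $J$. Its *profile* is

$$h(v)=\mathbb E\big[H_2(\rho)\,\mathbf 1\{V_1<v\le V_0\}\big].$$

**Lemma 3.** Let $h$ be the profile of a pairing. Let $\mathcal C_1,\dots,\mathcal C_n\subseteq\{1,\dots,\alpha\}$ each have at most $d$ elements, where $d\ge1$. Then some process $\hat X^n$ with marginals $\mathbf P$ satisfies

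$$R(\hat X^n)\ge\frac1{\beta+d}\sum_{i=1}^n\sum_{c\in\mathcal C_i}h(q_{i,c})-1.$$

*Proof.* Let $\ell_i(v)=\#\{c\in\{1,\dots,\alpha\}:q_{i,c}>v\}$. If $V$ is uniform on $[0,1]$, then $\ell_i(V)\sim P_i$. Given $J$, put

$$d_i=\#\{c\in\mathcal C_i:\ V_1<q_{i,c}\le V_0\}\le\ell_i(V_1)-\ell_i(V_0).$$

Split $1,\dots,n$ into consecutive blocks, completing a block as soon as its $d_i$ sum to more than $\beta$. A complete block has sum at most $\beta+d$. A final incomplete block, if there is one, has sum at most $\beta$. The number $B$ of complete blocks therefore satisfies

$$B\ge\frac{\sum_id_i}{\beta+d}-1.\tag{7}$$

Given $J$, attach independent Bernoulli$(\rho)$ bits $Z_j$ to all blocks, and set $\hat X_i=\ell_i(V_{Z_j})$ for $i$ in block $j$. By Definition 4, $\hat X_i\sim P_i$.

Fix $J$, and consider two bit strings that first differ in a complete block. At the end of that block their cumulative consumptions differ by more than $\beta$, so they have no stable request in common. Under any stable policy, $Z_1,\dots,Z_B$ are thus determined by $(J,Y^n)$. They are also determined by $(J,\hat X^n)$. Since $J-\hat X^n-Y^n$ is a Markov chain,

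$$I(\hat X^n;Y^n)\ge I(\hat X^n;Y^n|J)\ge\mathbb E[B\,H_2(\rho)].$$

Now apply (7) and $H_2\le1$. ∎

**Theorem 2.** For every $n$, $\alpha$, $\beta$, $s_0$ and all marginals $\mathbf P$, there is a process $\hat X^n$ with these marginals for which every stable policy has

$$I(\hat X^n;Y^n)\ge\frac{\kappa}{\beta+\alpha}\sum_{i=1}^n\Phi(P_i)-1.$$

The constant can be taken as follows.

(a) $\kappa=1/2$ in all cases.

(b) $\kappa=1$ if each $P_i$ is supported on two values, which may depend on $i$, and the larger value has the same probability $p\in(0,1)$ for every $i$.

(c) $\kappa=1-\dfrac{2\ln\ln(e/\epsilon)}{\ln(e/\epsilon)}$ if $0<\epsilon\le e^{-3}$ and each $P_i$ has an atom of mass at least $1-\epsilon$.

*Proof.* Apply Lemma 3 with all layers and $d=\alpha$. It suffices to find a pairing with $h(v)\ge\kappa H_2(v)$ at every value $v=q_{i,c}\in(0,1)$. We use the elementary bound

$$H_2(v)\ln2\le v\ln(e/v).\tag{8}$$

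(a) Let $\rho$ be uniform on $[0,1]$, and set

$$V_1=\rho^2/2,\qquad V_0=1-(1-\rho)^2/2.$$

For $v\le1/2$, put $\xi=\sqrt{2v}$. Then $\mathbb P[Z=1,V_1\le v]=\int_0^\xi t\,dt=v$, and likewise $\mathbb P[Z=0,V_0\ge1-v]=v$. Since $V_1\le1/2\le V_0$, this is a pairing. Its profile satisfies

$$h(v)=h(1-v)=\int_0^\xi H_2(t)\,dt.$$

Direct integration gives $\int_0^\xi-t\ln t\,dt=v(\tfrac12-\ln\xi)$. The function $\eta(t)=-(1-t)\ln(1-t)$ is concave and vanishes at $0$. Hence $\eta(\xi t)\ge\xi\eta(t)$, and

$$\int_0^\xi\eta(t)\,dt\ge\xi^2\int_0^1\eta(t)\,dt=\frac v2.$$

Adding the two integrals yields

$$h(v)\ln2\ge v(1-\ln\xi)=\frac v2\ln\frac{e^2}{2v}\ge\frac v2\ln\frac ev.$$

By (8), $h\ge H_2/2$.

(b) Take $\rho=p$, $V_1$ uniform on $(0,p)$, and $V_0$ uniform on $(p,1)$. Then $h(p)=H_2(p)$, and $p$ is the only value of $q_{i,c}$ in $(0,1)$.

(c) Every $q_{i,c}$ lies in $[0,\epsilon]\cup[1-\epsilon,1]$. Put

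$$\omega(t)=\frac1{t\ln^2(1/t)}=\frac{d}{dt}\,\frac1{\ln(1/t)},\qquad\tau=\epsilon+\frac1{\ln(1/\epsilon)}<\frac12.$$

The law of $J$ consists of three parts. In the first, a parameter $t\in(0,\epsilon)$ has density $1+\omega(t)$, of total mass $\tau$, and

$$V_1=t,\qquad V_0=\epsilon+\frac1{\ln(1/t)},\qquad\rho=\frac1{1+\omega(t)}.$$

This part contributes Lebesgue measure to the law of $V_Z$, on $(0,\epsilon)$ through $Z=1$ and on $(\epsilon,\tau)$ through $Z=0$. The second part is its image under $(V_1,V_0,\rho)\mapsto(1-V_0,1-V_1,1-\rho)$. The third has mass $1-2\tau$, with $\rho=0$ and $V_1=V_0$ uniform on $(\tau,1-\tau)$. Together they form a pairing.

Let $0<v\le\epsilon$ and $\Lambda=\ln(e/v)\ge4$. Since $H_2(\rho)\ge\rho\log(1/\rho)$, both $h(v)\ln2$ and $h(1-v)\ln2$ are at least

$$\int_0^v\ln\omega(t)\,dt=v\Lambda-2\int_0^v\ln\ln(1/t)\,dt\ge v\Lambda\Big(1-\frac{2\ln\Lambda}{\Lambda}\Big).$$

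The last step is Jensen's inequality, as $\ln(1/t)$ has mean $\Lambda$ on $(0,v)$. The factor in parentheses is positive and increasing for $\Lambda\ge4$, and (8) completes the proof. ∎

Theorem 1, Theorem 2(a) and (2) prove (1). Now let $\beta/\alpha\to\infty$ and $\sum_i\Phi(P_i)/w\to\infty$. The ratio of $L^*_\beta$ to the bound of Theorem 1 then tends to one in case (b), and also in case (c) if $\epsilon\to0$. Case (c) permits an arbitrary time-varying base load and arbitrary distributions for the size of the departures from it.

## IV. Privacy With An Arbitrary Battery Capacity

When $\alpha$ is much larger than $\beta$, the two sides of (1) move apart. We close this gap up to a universal constant by separating the leakage of a single step from the leakage caused by dependence across time.

**Definition 5.** Let $X\sim P$, and let $\nu$ be the smallest median of $P$. A layer $c$ is *central* if $\nu-2w<c\le\nu+2w$. Define

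$$\Phi_\beta(P)=\sum_{c\text{ central}}H_2\big(P[X\ge c]\big),\qquad\Psi_\beta(P)=R(X)+\frac{3\,\Phi_\beta(P)}{2(\beta+1)},$$

where $R(X)$ is the quantity of Definition 2 for $n=1$.

Indices $c$ outside $\{1,\dots,\alpha\}$ contribute zero. The term $R(X)$ is a single-letter convex minimization, and it equals $H(X)$ when $\beta=0$.

### A. Upper bound on the leakage rate

**Theorem 3.** For every $n$, $\alpha$, $\beta$, $s_0$ and all marginals $\mathbf P$,

$$L^*_\beta(\mathbf P)\le\frac1n\sum_{i=1}^n\Psi_\beta(P_i).$$

*Proof.* Let $X^n$ have marginals $\mathbf P$. Pass each $X_i$ independently through a one-step policy attaining $R(X_i)$, and call the auxiliary output $T_i$. As this channel is memoryless, $I(X^n;T^n)\le\sum_iR(X_i)$.

Given $T^n$, generate the requests with the policy that Theorem 1 supplies for the conditional marginals of $X^n$. We have $I(X^n;Y^n)\le I(X^n;T^n)+I(X^n;Y^n|T^n)$, and conditioning reduces entropy. Therefore

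$$R(X^n)\le\sum_iR(X_i)+\frac1w\sum_i\sum_cH\big(\mathbf 1\{X_i\ge c\}\,\big|\,T_i\big).\tag{9}$$

Fix $i$, and let $\nu$ be the smallest median of $P_i$. The central layers contribute at most $\Phi_\beta(P_i)$ to the inner sum.

Each value of $T_i$ confines $X_i$ to a window of $w$ consecutive integers. Layer $c$ is then determined unless the window contains both $c-1$ and $c$, which happens for fewer than $w$ layers. If it happens for a layer that is not central, every point of the window is at distance at least $w$ from $\nu$. The layers that are not central therefore contribute at most

$$w\,\mathbb P\big[|X_i-\nu|\ge w\big]\le\sum_{c=\nu+1}^{\nu+w}q_{i,c}+\sum_{c=\nu-w+1}^{\nu}(1-q_{i,c})\le\frac12\Phi_\beta(P_i).$$

In the last step, every summand is at most $1/2$, and $H_2(v)\ge2v$ on $[0,1/2]$. Substituting in (9) and using (2) proves the theorem. ∎

### B. Tightness of the bound

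**Theorem 4.** For every $n$, $\alpha$, $\beta$, $s_0$ and all marginals $\mathbf P$,

$$L^*_\beta(\mathbf P)\ge\frac1{16n}\sum_{i=1}^n\Psi_\beta(P_i)-\frac1n.$$

*Proof.* Taking independent $X_i\sim P_i$ in (2) and applying Lemma 1(b) gives

$$nL^*_\beta(\mathbf P)\ge\sum_iR(X_i).$$

Next apply Lemma 3 with the pairing of Theorem 2(a). Take $d=4w$, and let $\mathcal C_i$ consist of the central layers of $P_i$ in $\{1,\dots,\alpha\}$. Since $\beta+d<5w$,

$$nL^*_\beta(\mathbf P)\ge\frac1{10w}\sum_i\Phi_\beta(P_i)-1.$$

Adding the first inequality to 15 times the second gives $16\,nL^*_\beta(\mathbf P)\ge\sum_i\Psi_\beta(P_i)-15$. ∎

## V. Conclusion

For non-causal policies and batteries that are large relative to the peak load, the worst-case leakage under known marginals is governed by their cumulative paired entropy. The resulting guarantee can be arbitrarily smaller than the one based on average consumption. For no choice of marginals can it be lowered by more than a factor $2(\beta+\alpha)/(\beta+1)$ and one bit in total. A truncated expression plays the same role for all battery sizes, with a factor of 16. The exact large-battery constant for general marginals, which lies between $1/2$ and $1$, remains open.
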